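\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cC}{\mathcal C}

\title{\Large A Short Proof of the Final-Policy Guarantee for\\
Gibbs-Gap Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with verifiable rewards can proceed in rounds, each
fitting a KL-regularized target whose reference is the previous output.
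\citet{zhang2026ggpo} bound the reward of the last policy when the rounds are
fitted to finite off-policy data by Gibbs-Gap Policy Optimization (GGPO). Their
proof converts the training loss into a KL divergence and then applies an
angular propagation lemma from another paper. We give a self-contained proof
that needs neither step. It follows one potential, linear in the current
policy, whose change in a round is controlled by one covariance. If the
potential asks for slightly less progress than an exact update makes, small
fitting errors cost nothing and the remaining errors add across rounds. This
proves the whole theorem, including its bounded-coverage and tokenwise forms,
with smaller constants and a better dependence on the number of rounds.
\end{abstract}

\section{Introduction}

In reinforcement learning with verifiable rewards, a checker gives each response
of a language model a reward $r\in\{0,1\}$, and training tries to make correct
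responses more likely. A KL-regularized update at temperature $\beta$ does this
by tilting a reference policy by $e^{r/\beta}$. When each output becomes the
next reference, the tilts accumulate. After about $\beta\log(K/\varepsilon)$
exact rounds, one response is as good, up to $\varepsilon$, as the best of $K$
responses from the initial policy. Actual rounds are not exact: they are fitted
to finitely many responses, often drawn from a behavior policy other than the
learner.

\citet{zhang2026ggpo} proposed GGPO for this setting. Their main theorem
(Theorem~13, stated informally as Theorem~3) shows that the last of $T$ rounds
still competes with such a benchmark. A proof must overcome two obstacles.
First, an exact update expands small success probabilities by almost
$e^{1/\beta}$, so a Lipschitz estimate magnifies an early error by about
$e^{T/\beta}$, which is of order $K/\varepsilon$. Second, the loss is quadratic
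in the fitting error, so a direct use of Cauchy--Schwarz yields only the square
root of the loss. The original proof handles both through the angular
propagation lemma of \citet{bai2026proximal}.

We handle both with a potential that undoes the accumulated tilt. Because it
undoes the tilt, earlier errors are never magnified. Because it undoes slightly
less than the exact tilt, only the part of the fitting error above $1/(2T)$ is
charged, and the behavior mean of this part is at most a multiple of the loss.
Section~\ref{sec:potential} introduces the potential and
Section~\ref{sec:reward} describes the guarantee.
Appendices~\ref{app:potential} and~\ref{app:formal} contain the formal theorem
and all proofs.

This note makes two contributions:
\begin{itemize}
 \item \textbf{Error propagation from one identity.} A covariance identity
 leads from the fitting errors directly to the final success probability. The
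 rest of the proof uses Markov's and H\"older's inequalities and elementary
 convexity bounds. No lemma is imported.
 \item \textbf{The full guarantee with smaller bounds.} Under the original
 assumptions, the constant in the fitting residual falls from $8\pi^2$ to $6$.
 With a coverage moment of order $p$, the coverage term of the sample size also
 loses a factor $T^{1/(p-1)}$.
\end{itemize}

\section{Related work}

\paragraph{Exact and approximate Gibbs updates.}
\citet{mroueh2025} studies KL-regularized updates with binary rewards through a
scalar recursion for the success probability. For inexact updates,
\citet[Lemma~F.9]{bai2026proximal} bound the final reward gap by the per-round
KL errors; this is the closest predecessor of our
Proposition~\ref{prop:potential}. \citet{huang2026theory} derive reward and
coverage guarantees from per-round KL errors for general bounded rewards. They
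compete with the optimal reward and measure coverage by the mean reciprocal
probability of an optimal response, which the assumptions here do not bound. We
have not examined the appendix proofs of these last two papers, so individual
steps may overlap. We describe the lemmas of \citet{bai2026proximal} as they are
restated by \citet{zhang2026ggpo}.

\paragraph{Elementary ingredients.}
Expressing the effect of a reweighting on a mean as a covariance is the
selection equation of \citet{price1970}. The error we charge is the
$\epsilon$-insensitive loss of \citet{vapnik1995}. Splitting an error into a
small multiplicative part and an additive remainder, each summed over rounds, is
familiar from composition in approximate differential privacy
\citep{dwork2014}.

\paragraph{Relation to the original proof.}
\citet{zhang2026ggpo} first obtain an oracle inequality from Bernstein's
inequality. They compare log-moment functions with variances in both directions
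by integrating along exponential tilts, and identify the resulting bound with a
regularized optimality gap. They take three lemmas from
\citet{bai2026proximal}: token moments (F.1), change of measure (F.2), and
angular propagation (F.9).

Proposition~\ref{prop:potential} replaces the upper variance comparison, the
optimality gap, and the angular lemma together. This is the new part of the
argument. The other steps follow the original plan, and we claim only short
direct proofs for them. Lemma~\ref{lem:token} is the needed case of Lemma~F.1.
Lemma~\ref{lem:excess} combines the lower variance comparison with Lemma~F.2,
and uses the form $e^v-1-v$ of the loss found by \citet{zhang2026ggpo}.
Lemma~\ref{lem:oracle} is their oracle inequality, proved by the standard
Chernoff method. The angular lemma itself allows unbounded log ratios, and we do
not reprove it in that generality; the theorem does not need it.

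\section{From Gibbs updates to a linear potential}
\label{sec:potential}

Consider one prompt, a reward $r\in\{0,1\}$ on a finite set of responses, and
positive distributions $\pi_0,\dots,\pi_T$ on that set. For $\beta>0$, write
\begin{equation}\label{eq:score}
 s_t=\E_{\pi_t}r,\qquad
 u_t=\frac r\beta-\log\frac{\pi_t}{\pi_{t-1}}.
\end{equation}
Thus $s_t$ is the success probability. The \emph{score} $u_t$ is constant
exactly when $\pi_t$ is the Gibbs update $\pi_t\propto\pi_{t-1}e^{r/\beta}$, so
its deviation from a constant is the fitting error of round $t$.

For a rate $\kappa\ge1$, define
\begin{equation}\label{eq:potential}
 \varphi_t=(s_0-r)\kappa^{-tr},\qquad
 \Phi_t=\E_{\pi_t}\varphi_t=s_0(1-s_t)-\kappa^{-t}(1-s_0)s_t.
\end{equation}
The factor $\kappa^{-tr}$ cancels $t$ tilts by $\kappa^r$, so $\Phi_t=0$ if
$\pi_t\propto\pi_0\kappa^{tr}$. A positive value means that the odds of success
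have fallen behind this schedule. Exact updates have rate $e^{1/\beta}$. We use
the slower rate $\kappa=e^{1/\beta-1/T}$, which gives up one factor of $e$ over
the whole run and leaves a margin of $1/T$ in every round. Write
$a_+=\max\{a,0\}$.

\begin{proposition}[Additive error propagation]\label{prop:potential}
Let $T\ge\beta$ and suppose that $u_t\le2/3$ for $t=1,\dots,T$. For any
constants $\bar u_t\le2/3$, define the excess errors
\begin{equation}\label{eq:excess}
 f_t=\Bigl(|u_t-\bar u_t|-\frac1{2T}\Bigr)_+.
\end{equation}
Then
\begin{equation}\label{eq:propagation}
 s_0(1-s_T)\le e^{1-T/\beta}+2\sum_{t=1}^T\E_{\pi_t}f_t.
\end{equation}
\end{proposition}

The left side is the probability that a response from $\pi_0$ is correct while
an independent response from $\pi_T$ is not. It controls the gap to any
comparator with success probability $s_\star\le C_\star s_0$, because
\begin{equation}\label{eq:comparator}
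 s_\star-s_T\le s_\star(1-s_T)\le C_\star s_0(1-s_T).
\end{equation}
The proof of the proposition is in Appendix~\ref{app:potential}.

\section{Final-policy reward from finite data}
\label{sec:reward}

We now restore the prompt $x\sim\rho$ and write
$J(\pi)=\E_{x\sim\rho,\,y\sim\pi(\cdot\mid x)}r(x,y)$.

\paragraph{The procedure.}
Round $t$ begins with the previous output $\pi_{t-1}$, a behavior policy $b_t$,
and a candidate class $\Pi_t$, all determined before its data are drawn. The
data are $n$ new independent groups $g=(x,y_1,\dots,y_m)$. In each group,
$x\sim\rho$ and the $m\ge2$ responses are independent draws from
$b_t(\cdot\mid x)$. The GGPO loss of a candidate $\pi$ on a group is
\begin{equation}\label{eq:loss}
 \ell_t(\pi;g)=\beta\log\Bigl(\frac1m\sum_{i=1}^me^{u_t^\pi(x,y_i)}\Bigr)
 -\frac\beta m\sum_{i=1}^mu_t^\pi(x,y_i),
 \qquad u_t^\pi=\frac r\beta-\log\frac{\pi}{\pi_{t-1}}.
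\end{equation}
Let $L_t(\pi)$ be its expectation over a new group and $\widehat L_t(\pi)$ its
average over the data. The round returns an approximate minimizer
$\pi_t\in\Pi_t$ of $\widehat L_t$, whose score is $u_t=u_t^{\pi_t}$.

\begin{theorem}[Reward of the last policy, informal]\label{thm:informal}
Suppose that rewards are binary, that $\beta$ exceeds twice the response length,
and that candidates stay close to their reference at every token. Suppose also
that $\pi_t/b_t$ has a bounded moment of some order $p\ge2$. Let $\pi_\star$
succeed at most $C_\star$ times as often as $\pi_0$ on every prompt. With
$T=\lceil\beta\log(6C_\star/\varepsilon)\rceil$ and polynomially many groups per
round, with high probability,
\[
 J(\pi_\star)-J(\pi_T)\le\varepsilon+\text{a fitting residual}.
\]
The residual is zero when there is no representation, optimization, or covering
error.
\end{theorem}

The precise version is Theorem~\ref{thm:main} in Appendix~\ref{app:setup}.

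\paragraph{Interpretation of the proof.}
By Proposition~\ref{prop:potential}, it is enough to bound the mean of $f_t$
under the learner. Its mean under the behavior policy is at most
$3TL_t(\pi_t)/\beta$, and H\"older's inequality changes the measure at the price
of an exponent $1-1/p$. The original proof changes the measure first and pays
both factors of $T$ afterward. Here one factor sits inside the exponent, which
explains the improved dependence on $T$.

\section{Conclusion}

The final-policy guarantee for GGPO follows from a covariance identity and three
short estimates, without measuring any divergence between the learner and its
Gibbs target. Proposition~\ref{prop:potential} does not involve the GGPO loss,
so it applies to any method that keeps bounded scores nearly constant. Like the
original theorem, our result concerns constrained fitting of the unfiltered loss
and takes the optimization accuracy as a hypothesis.

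\appendix

\section{Proof of additive error propagation}
\label{app:potential}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
Take $\kappa=e^{1/\beta-1/T}\ge1$ in Eq.~\eqref{eq:potential} and set
$G_t=\kappa^r\pi_{t-1}/\pi_t=e^{u_t-r/T}$. Since
$\varphi_t\kappa^r=\varphi_{t-1}$,
\[
 \E_{\pi_t}[\varphi_tG_t]=\Phi_{t-1},\qquad
 Z_t:=\E_{\pi_t}G_t=\E_{\pi_{t-1}}\kappa^r\ge1.
\]
The reward is binary, so $\varphi_t=s_0-a_tr$ with
$a_t=s_0+(1-s_0)\kappa^{-t}\in[0,1]$. Hence, for every constant $k$,
\begin{equation}\label{eq:identity}
 Z_t\Phi_t-\Phi_{t-1}=-\Cov_{\pi_t}(\varphi_t,G_t)
 =a_t\,\E_{\pi_t}\bigl[(r-s_t)(G_t-k)\bigr].
\end{equation}
Choose $k=e^{\bar u_t-1/(2T)}$. The exponential is increasing and $2$-Lipschitz
on $(-\infty,2/3]$, which gives
\[
\begin{aligned}
 G_t-k&\le2\bigl(u_t-\bar u_t-\tfrac1{2T}\bigr)_+ &&\text{where } r=1,\\
 k-G_t&\le2\bigl(\bar u_t-u_t-\tfrac1{2T}\bigr)_+ &&\text{where } r=0.
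\end{aligned}
\]
In both cases $(r-s_t)(G_t-k)\le2f_t$. As $Z_t\ge1$, Eq.~\eqref{eq:identity}
yields
\[
 (\Phi_t)_+\le(\Phi_{t-1})_++2\E_{\pi_t}f_t.
\]
Sum over $t$, and use $\Phi_0=0$ and $\Phi_T\ge s_0(1-s_T)-\kappa^{-T}$, where
$\kappa^{-T}=e^{1-T/\beta}$.
\end{proof}

\section{Formal guarantee and proof}
\label{app:formal}

\subsection{Assumptions and statement}
\label{app:setup}

We use the procedure of Section~\ref{sec:reward} and the assumptions of
\citet[Appendix~B.1]{zhang2026ggpo}. Responses are token sequences, padded
deterministically to length $H\ge1$. A \emph{history} is a prompt together with
an allowed response prefix. At a history with $h-1$ tokens, $\pi_h$ denotes the
next-token distribution of a policy $\pi$.

\begin{assumption}[Locality]\label{ass:local}
The reward takes values in $\{0,1\}$. At each prompt, all policies have the same
finite support. Moreover $\beta\ge2H+1$, and
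$|\log(\pi_h/\pi_{t-1,h})|\le1/\beta$ for every round $t$, candidate
$\pi\in\Pi_t$, history, and allowed token.
\end{assumption}

Summing over tokens gives $-H/\beta\le u_t^\pi\le(H+1)/\beta$. Thus, for every
candidate and prompt,
\begin{equation}\label{eq:range}
 u_t^\pi\le\tfrac23,\qquad
 \max_yu_t^\pi-\min_yu_t^\pi\le1,\qquad
 0\le\ell_t(\pi;\cdot)\le\beta.
\end{equation}
The last bound holds because a log-mean-exp lies between the mean and the
maximum.

\begin{assumption}[Fitting errors]\label{ass:errors}
There are constants $\alpha,\xi,\eta\ge0$ and an integer $M\ge1$ such that, in
each round,
\[
 \inf_{\pi\in\Pi_t}L_t(\pi)\le\alpha,\qquad
 \widehat L_t(\pi_t)\le\inf_{\pi\in\Pi_t}\widehat L_t(\pi)+\xi.
\]
In addition, at most $M$ \emph{centers} in $\Pi_t$ are fixed before the round's
data are drawn, and every $\pi\in\Pi_t$ has a center $\pi'$ with
$\sup_g|\ell_t(\pi;g)-\ell_t(\pi';g)|\le\eta$. We write
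$\varepsilon_A=4\alpha+2\xi+9\eta$.
\end{assumption}

\begin{assumption}[Comparator]\label{ass:comparator}
For some $C_\star\ge1$ and all prompts $x$, the policy $\pi_\star$ satisfies
$\E_{\pi_\star(\cdot\mid x)}r\le C_\star\E_{\pi_0(\cdot\mid x)}r$.
\end{assumption}

\paragraph{Mismatch coefficients.}
Let $W_t=\pi_t/b_t$ be the ratio of response probabilities. With essential
suprema over rounds, prompts, and training randomness, put
\[
 \cC_p=\operatorname*{ess\,sup}
 \bigl(\E_{b_t(\cdot\mid x)}W_t^p\bigr)^{1/(p-1)},
 \qquad
 \cC_\infty=\operatorname*{ess\,sup}\,\max_yW_t.
\]
At a history, let $w_{t,h}=\pi_{t,h}/b_{t,h}$ and
$V_{t,h}=\E_{\pi_{t,h}}(\log w_{t,h})^2$. For $0<\nu\le1$ and a constant
$V_{\log}$, the \emph{token condition} is that, almost surely, in every round
and along every supported response,
\begin{equation}\label{eq:token}
 \sum_{h=1}^HV_{t,h}\le V_{\log},\qquad
 |\log w_{t,h}|\le\frac{3\nu}2\quad(h=1,\dots,H).
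\end{equation}

\begin{theorem}[Reward of the last policy]\label{thm:main}
Let Assumptions~\ref{ass:local}--\ref{ass:comparator} hold. Given
$\varepsilon,\delta\in(0,1)$, put
\[
 T=\Bigl\lceil\beta\log\frac{6C_\star}\varepsilon\Bigr\rceil,\qquad
 z=\log\frac{2TM}\delta,\qquad X=\frac{C_\star T^2}\varepsilon.
\]
\begin{enumerate}
\item[(i)] Let $2\le p<\infty$ and $\cC_p<\infty$, and write $\nu=1/(p-1)$ and
$D=\cC_p^{p-1}-1$. If
\begin{equation}\label{eq:budget}
 n\ge\max\bigl\{96zX,\ 12z(8X)^{1+\nu}\cC_p\,T^{-\nu}\bigr\},
\end{equation}
then, with probability at least $1-\delta$,
\begin{equation}\label{eq:final}
 J(\pi_\star)-J(\pi_T)\le\varepsilon+\frac{6C_\star T^2}\beta
 \Bigl[\varepsilon_A+
 \Bigl(\frac{\beta D}{3T}\Bigr)^{1/p}\varepsilon_A^{1-1/p}\Bigr].
\end{equation}
\item[(ii)] If $\cC_\infty<\infty$ and $n\ge48\cC_\infty zX$, the same
conclusion holds with $\cC_\infty\varepsilon_A$ in place of the bracket.
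\item[(iii)] Under Eq.~\eqref{eq:token}, part (i) holds with
$c_\nu=\exp((1+\nu^{-1})V_{\log})$ in place of $\cC_p$, both in
Eq.~\eqref{eq:budget} and in $D$.
\end{enumerate}
\end{theorem}

\begin{remark}[Recovering the original statement]
Theorem~13 of \citet{zhang2026ggpo} has the same $T$, $z$, $X$, and
$\varepsilon_A$. With $\pi$ the circle constant, its sample size condition and
its bound are
\[
 n\ge\max\{1,\,768\pi^2zX,\,24z(32\pi^2X)^{1+\nu}\cC_p\},\qquad
 \varepsilon+\frac{8\pi^2C_\star T^2}\beta
 \bigl[\varepsilon_A+(\beta D)^{1/p}\varepsilon_A^{1-1/p}\bigr].
\]
Each term is at least its counterpart above, so part (i) implies that result.
Their token condition caps $|\log w_{t,h}|$ at $\min\{\log2,3\nu/2\}$ and hence
implies Eq.~\eqref{eq:token}. By part (iii), any
$n\ge96zX+768zc_\nu X^{1+\nu}$ then suffices, which is their order bound,
uniformly in $\nu$. A run uses $Tn$ groups and $mTn$ responses. Their Remark~14
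follows from the case $p=4$ and from part (ii), where they have $384\pi^2$ and
$8\pi^2$ in place of $48$ and $6$.
\end{remark}

\subsection{Token moments and excess errors}

The first lemma is needed only for part (iii). In both lemmas the realized
policies are held fixed, and the proofs omit the index $t$.

\begin{lemma}[Token moments]\label{lem:token}
Eq.~\eqref{eq:token} implies $\cC_p\le c_\nu$ for $p=1+1/\nu$.
\end{lemma}

\begin{proof}
For $|a|\le3/2$, the exponential series gives
$e^a\le1+a+\frac{a^2}2\sum_{j\ge0}(|a|/3)^j\le1+a+a^2$.
At a history, let $Y=\log w_h$, so that $|Y|\le(p-1)|Y|\le3/2$. Since
$\E_{\pi_h}e^{-Y}=1$,
\[
 \E_{b_h}w_h^p=\E_{\pi_h}\bigl[e^{(p-1)Y}+(p-1)(e^{-Y}-1)\bigr]
 \le1+p(p-1)V_h\le e^{p(p-1)V_h}.
\]
Integrating out the tokens from last to first gives
$\E_b\prod_hw_h^pe^{-p(p-1)V_h}\le1$. As $W=\prod_hw_h$ and
$\sum_hV_h\le V_{\log}$, we obtain $\E_bW^p\le e^{p(p-1)V_{\log}}=c_\nu^{p-1}$.
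\end{proof}

Define $\psi(a)=a+D^{1/p}a^{1-1/p}$ in case (i) of the theorem and
$\psi(a)=\cC_\infty a$ in case (ii). Both functions are increasing and
subadditive on $[0,\infty)$.

\begin{lemma}[The loss bounds the excess error]\label{lem:excess}
Under Assumption~\ref{ass:local}, define $f_t$ at each prompt by
Eq.~\eqref{eq:excess} with $\bar u_t=\E_{b_t(\cdot\mid x)}u_t$. Then, almost
surely,
\[
 \E_{x\sim\rho,\,y\sim\pi_t(\cdot\mid x)}f_t
 \le\psi\bigl(3TL_t(\pi_t)/\beta\bigr).
\]
\end{lemma}

\begin{proof}
All expectations include the prompt. For a new group, let
$v_i=u(x,y_i)-\log\bigl(\frac1m\sum_je^{u(x,y_j)}\bigr)$. The $v_i$ are
identically distributed, $\frac1m\sum_ie^{v_i}=1$, and $v_i\ge-1$ by
Eq.~\eqref{eq:range}. For $v\ge-1$ we have $e^v-1-v\ge v^2/2+v^3/6\ge v^2/3$.
Writing $L=L_t(\pi_t)$, we get
\[
 \frac L\beta=\E[-v_1]=\E[e^{v_1}-1-v_1]\ge\frac{\E v_1^2}3
 \ge\frac{\E(v_1-v_2)^2}{12}=\frac{\E_b(u-\bar u)^2}6.
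\]
The last equality holds because $v_1-v_2=u(x,y_1)-u(x,y_2)$ and the responses
are independent given $x$. Since $a-\frac1{2T}\le\frac T2a^2$ for all real $a$,
it follows that $\E_bf\le3TL/\beta$.

It remains to show that $\E_b[Wf]\le\psi(\E_bf)$, which is immediate in case
(ii). In case (i), use
\[
 (w-1)_+^p\le w^p-1-p(w-1)\qquad(w\ge0).
\]
Indeed, the right side is nonnegative by convexity, both sides vanish at $w=1$,
and for $w\ge1$ their derivatives satisfy $p(w-1)^{p-1}\le p(w^{p-1}-1)$. As
$\E_bW=1$, this gives $\E_b(W-1)_+^p\le D$. By H\"older's inequality and
$0\le f\le1$,
\[
 \E_b[Wf]\le\E_bf+\E_b[(W-1)_+f]\le\E_bf+D^{1/p}(\E_bf)^{1-1/p}.\qedhere
\]
\end{proof}

\subsection{Population loss of the returned policies}

\begin{lemma}[Oracle inequality]\label{lem:oracle}
Under Assumptions~\ref{ass:local} and~\ref{ass:errors}, with probability at
least $1-\delta$, every round $t\le T$ satisfies
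$L_t(\pi_t)\le\varepsilon_A+4\beta z/n$.
\end{lemma}

\begin{proof}
Condition on everything that precedes the data of round $t$, and fix a center.
Its loss divided by $\beta$ lies in $[0,1]$, where $e^{-a}\le1-a/2$ and
$e^a\le1+2a$. By independence of the groups and $1+a\le e^a$, at this center
\[
 \E\,e^{n(L_t/2-\widehat L_t)/\beta}\le1,\qquad
 \E\,e^{n(\widehat L_t-2L_t)/\beta}\le1.
\]
By Markov's inequality, each exponent exceeds $z$ with probability at most
$e^{-z}$. Outside an event of probability at most $2TMe^{-z}=\delta$, this
happens for no center in any round. Replacing a candidate by its center changes
$L_t$ and $\widehat L_t$ by at most $\eta$ each, so all $\pi\in\Pi_t$ satisfy
\[
 L_t(\pi)\le2\widehat L_t(\pi)+\frac{2\beta z}n+3\eta,\qquad
 \widehat L_t(\pi)\le2L_t(\pi)+\frac{\beta z}n+3\eta.
\]
Apply the first bound to $\pi_t$, use
$\widehat L_t(\pi_t)\le\widehat L_t(\pi)+\xi$, and apply the second bound to
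$\pi$. The result is $L_t(\pi_t)\le4L_t(\pi)+2\xi+9\eta+4\beta z/n$. Now take
the infimum over $\pi\in\Pi_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Part (iii) follows from part (i) and Lemma~\ref{lem:token}, since the right
sides of Eqs.~\eqref{eq:budget} and~\eqref{eq:final} are nondecreasing in
$\cC_p$. We prove (i) and (ii) on the event of Lemma~\ref{lem:oracle}.

\medskip\noindent
\textbf{Step 1: Add the excess errors.}
We have $T\ge\beta\log6>\beta$ and
$C_\star e^{1-T/\beta}\le e\varepsilon/6<\varepsilon/2$. By
Eq.~\eqref{eq:range}, Proposition~\ref{prop:potential} applies at every prompt
with the $\bar u_t$ of Lemma~\ref{lem:excess}. Combine
Eqs.~\eqref{eq:propagation} and~\eqref{eq:comparator}, average over prompts, and
apply Lemmas~\ref{lem:excess} and~\ref{lem:oracle} and the subadditivity of
$\psi$:
\[
 J(\pi_\star)-J(\pi_T)\le\frac\varepsilon2
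 +2C_\star T\,\psi\Bigl(\frac{3T\varepsilon_A}\beta\Bigr)
 +2C_\star T\,\psi\Bigl(\frac{12Tz}n\Bigr).
\]
In both cases the middle term equals the stated fitting residual.

\medskip\noindent
\textbf{Step 2: Insert the sample size.}
Put $a=12Tz/n$ and $\sigma=T/(8X)=\varepsilon/(8C_\star T)$. In case (i),
Eq.~\eqref{eq:budget} says that $a\le\sigma$ and $\cC_pa\le\sigma^{1+\nu}$. The
second inequality gives $D^{1/p}a^{1-1/p}\le(\cC_pa)^{1-1/p}\le\sigma$. In case
(ii), the condition on $n$ says that $\cC_\infty a\le2\sigma$. Either way
$\psi(a)\le2\sigma$, so the last term is at most
$4C_\star T\sigma=\varepsilon/2$.
\end{proof}

\end{document}
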